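# Certifying Firm-wide Conditional Value at Risk in Multi-market Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A headquarter that delegates portfolio selection caps the conditional value at risk (CVaR) of each market, but its capital must cover the loss of the whole firm. We study the largest firm-wide CVaR that the affiliates can generate while respecting their mandates. Losses are measured from their means, their joint law is given by finitely many scenarios, and the confidence level is $\alpha\ge 1/2$. For long-only mandates with a budget and a CVaR limit, and at most $n$ assets per market, we approximate this quantity in deterministic polynomial time within a factor $O(\sqrt n/(1-\alpha))$, whatever the number of markets. Unless P = NP, this factor is optimal up to an absolute constant, for every fixed $n$ and $\alpha$. For long–short mandates with a volatility limit, the optimal factor has order $1/\sqrt{1-\alpha}$ and does not depend on $n$. When $n$ is unrestricted, it is NP-hard even to tell whether the firm-wide CVaR can reach the sum of the CVaR limits or always stays below an arbitrarily small fixed fraction of it.

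*Keywords:* Portfolio optimization; Conditional value at risk; Risk aggregation; Grothendieck inequality; Hardness of approximation

## 1. Introduction

Sharpe (1981) drew attention to a basic difficulty of delegated investment: managers choose their portfolios separately, while the owner bears the risk of their sum.

Nasini, Labbé & Brotcorne (2022) model a common response. A multinational investment company (MIC) assigns a budget to a specialized agent (SA) in each market and caps the local CVaR. Each SA then maximizes its expected return, which the MIC does not know. The risk term in the MIC's objective is the cap itself, that is, the worst *local* CVaR.

The model leaves open what these caps guarantee for the firm. Subadditivity bounds the firm-wide CVaR by the sum of the limits, but this bound gives no credit for diversification. The exact guarantee is the largest firm-wide CVaR over all compliant portfolios, which we denote by $W$. It is the least capital that makes the mandates safe, whatever the SAs believe about expected returns.

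This paper determines, up to an absolute constant, how accurately $W$ can be computed in polynomial time, assuming P ≠ NP. We work with centered losses on a finite scenario set, a level $\alpha\ge1/2$, and at most $n$ assets per market. There are three contributions.

- For long-only mandates with a budget and a CVaR limit, we approximate $W$ within $O(\sqrt n/(1-\alpha))$. Any ratio below $\alpha\sqrt n/(100(1-\alpha))$ is NP-hard to achieve, even with a common limit and budgets that never bind. The effects of market size and of tail depth are therefore both unavoidable, and they multiply.
- For long–short mandates with a volatility limit, we obtain the ratio $O(1/\sqrt{1-\alpha})$. Any ratio below $1/(7\sqrt{1-\alpha})$ is NP-hard to achieve. The form of the local limit thus changes how well firm-wide CVaR can be certified.
- With constant fees, the first procedure also lets the MIC scale the mandate of each market under a firm-wide capital constraint. It loses a factor $O(\sqrt n/(1-\alpha))$ in expected return.

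The results concern worst-case instances, and we do not optimize the constants.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 gives basic properties and treats the sum of the limits. Section 5 presents the algorithms, Section 6 shows that their ratios are optimal, and Section 7 concludes. Proofs are collected in Appendix A.

## 2. Literature review

Three lines of research bear on our results.

*Decentralized portfolio optimization.* Sharpe (1981) and van Binsbergen et al. (2008) study the losses caused by delegation. Benita et al. (2019) and Leal et al. (2020) formulate delegation as a bilevel program. We take the mandates from Nasini et al. (2022), whose NP-hardness result comes from the fee schedule. The difficulty studied here comes from risk aggregation and is present without fees.

*Risk regulation and aggregation.* Coherence (Artzner et al. 1999) justifies adding stand-alone limits. The representation of Rockafellar & Uryasev (2002) makes each limit a linear programming constraint, and Uryasev et al. (2010) compare aggregation rules. Work on dependence uncertainty fixes the positions and varies their joint law (Embrechts et al. 2013, De Vecchi et al. 2026). Here the joint law of the assets is known and the positions vary.

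*Norm maximization and its hardness.* For one long–short asset per market and $\alpha=1/2$, our problem is, up to a constant, the matrix norm problem solved approximately by Alon & Naor (2006). Their algorithm is our main subroutine. We combine it with ellipsoidal cuts in the manner of Grötschel et al. (1988), and with the treatment of constraints on squared variables due to Nesterov (1998). Bhattiprolu et al. (2021, 2023) study broad families of norm maximization problems. We know of no earlier result that gives the order of approximability for CVaR mandates.

Our main reductions follow the long-code method of Khot et al. (2007) and use the invariance principle of Mossel et al. (2010). Raghavendra & Steurer (2009) applied this method to the Grothendieck problem. The idea of replacing the Unique Games Conjecture by the 2-to-2 theorem, at the cost of a constant factor, is used by Bhangale & Khot (2022). What is specific here is a one-sided test that produces the factors $\sqrt n$ and $1/(1-\alpha)$ together, and its realization by stand-alone CVaR limits.

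## 3. Baseline model

All data are rational. We use the following symbols.

**Sets**

- $\mathcal M=\{1,\dots,m\}$: the markets. Market $k$ has $n_k\le n$ assets.
- $\mathcal S$: a finite set of scenarios, listed with their positive probabilities.

**Parameters**

- $\alpha\in[1/2,1)$: the confidence level. We write $p=1-\alpha$.
- $\ell_k:\mathcal S\to\mathbb R^{n_k}$: the unexpected losses in market $k$, equal to expected minus realized returns. Thus $\mathbb E\ell_k=0$.
- $z_k>0$ and $\Theta_k>0$: the budget and the risk limit of market $k$.

**Decision variables**

- $x_k\in\mathbb R^{n_k}$: the portfolio of SA $k$. We write $x=(x_1,\dots,x_m)$.

**Functions**

- $Y(x)=\sum_k\ell_k^\top x_k$: the loss of the firm.

We use the two standard representations

$$
\operatorname{CVaR}(Y)=\min_{\eta}\Big\{\eta+\tfrac1p\mathbb E(Y-\eta)^+\Big\}
=\max\Big\{\tfrac1p\mathbb E[gY]:0\le g\le1,\ \mathbb Eg=p\Big\}. \tag{1}
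$$

A *CVaR mandate* and a *volatility mandate* are, respectively,

$$
\Lambda_k=\{x_k\ge0:\mathbf 1^\top x_k\le z_k,\ \operatorname{CVaR}(\ell_k^\top x_k)\le\Theta_k\},
\qquad
\Lambda_k^{\rm vol}=\{x_k:\operatorname{Var}(\ell_k^\top x_k)\le\Theta_k^2\}.
$$

For volatility mandates we remove redundant assets, so that each covariance matrix $\Sigma_k$ is nonsingular. The quantity of interest is

$$
W=\max\{\operatorname{CVaR}(Y(x)):x_k\in\Lambda_k\text{ for all }k\}. \tag{2}
$$

We define $W^{\rm vol}$ in the same way from the sets $\Lambda_k^{\rm vol}$.

Our model differs from that of Nasini et al. (2022) in two respects. Risk is measured on unexpected losses, and Corollary 2 shows that some such restriction is necessary. Also, the private type of an SA is only its vector of expected returns, which does not affect its mandate.

An algorithm has *ratio* $\rho$ if it returns a feasible $x$ with $W\le\rho\operatorname{CVaR}(Y(x))$. The number $\rho\operatorname{CVaR}(Y(x))$ is then a safe capital figure, and it is at most $\rho W$.

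## 4. Basic properties and the sum of the limits

The first statement shows that (2) is no more pessimistic than the MIC's information requires.

**Proposition 1 (Worst type).** *There are vectors of expected returns for which the SAs have unique best responses and the resulting firm-wide CVaR equals $W$. The same holds for $W^{\rm vol}$.*

The next bounds relate CVaR to norms.

**Proposition 2 (Loss bounds).** *If $\mathbb EY=0$, then:*

1. $0\le\operatorname{CVaR}(Y)\le\min\{\mathbb E|Y|/(2p),\ (\mathbb EY^2/p)^{1/2}\}$;
2. $\alpha\,\mathbb E[gY]\le p\operatorname{CVaR}(Y)$ *whenever $0\le g\le1$ and $\mathbb Eg\le p$;*
3. $\mathbb E|Y|\le4\operatorname{CVaR}(Y)$.

With a common limit $\Theta$, subadditivity gives $W\le m\Theta$. For large markets, no efficient method can always detect that this bound is wasteful.

**Proposition 3 (Sum of the limits).** *Fix $\alpha$ and $\varepsilon\in(0,1)$. For CVaR mandates with a common limit $\Theta$, it is NP-hard to distinguish $W=m\Theta$ from $W\le\varepsilon m\Theta$. The number of assets per market depends on $\varepsilon$.*

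The proofs of Propositions 1–3 are given in Appendix A.

## 5. Solution strategies

The running times in this section are polynomial in the input length, with $m$, $n$ and $\alpha$ all part of the input.

### 5.1. CVaR mandates

For $f:\mathcal S\to\mathbb R$, let $y_k(f)=\mathbb E[f\ell_k]$. The width of $\Lambda_k$ in direction $y$ is

$$
h_k(y)=\max\{y^\top(x_k-x_k'):x_k,x_k'\in\Lambda_k\}.
$$

Two linear programs compute it. By Proposition 2, it suffices to maximize $\sum_kh_k(y_k(f))$ approximately over sign vectors $f$.

If each mandate were an ellipsoid, Grothendieck's inequality would do this within a constant. John's theorem provides ellipsoids accurate to a factor $\sqrt n$, but computing them would require maximizing quadratic forms over the mandates. We therefore refine the ellipsoids only in the directions that the algorithm meets.

We maintain positive definite matrices $H_k$ such that $w^\top H_kw\le1$ for all $w\in\Lambda_k-\Lambda_k$. Put

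$$
\|y\|_k=(y^\top H_k^{-1}y)^{1/2},\qquad \Phi(f)=\sum_k\|y_k(f)\|_k .
$$

Then $h_k(y)\le\|y\|_k$. The procedure is as follows.

0. Set $H_k=I/(4z_k^2)$ for every $k$.
1. Find $f\in\{-1,1\}^{\mathcal S}$ that maximizes $\Phi$ up to an absolute constant.
2. If $4n\,h_k(y)^2<\|y\|_k^2$ for some $k$ and $y=y_k(f)$, go to 3. Otherwise go to 4.
3. Replace $H_k$ by $\big(1-\frac1{2n}\big)H_k+\frac{yy^\top}{2n\,h_k(y)^2}$ and go to 1.
4. For every $k$, let $x_k^+$ maximize and $x_k^-$ minimize $y_k(f)^\top x_k$ over $\Lambda_k$. Return whichever of $x^+$ and $x^-$ has the larger firm-wide CVaR.

**Proposition 4 (Ratio for CVaR mandates).** *The procedure runs in deterministic polynomial time and has ratio $C\sqrt n/(1-\alpha)$, where $C$ is an absolute constant.*

### 5.2. Volatility mandates

Volatility mandates are ellipsoids, which removes the factor $\sqrt n$. They are also symmetric, so that a large gain can be turned into a large loss by reversing all positions. This halves the exponent of $1-\alpha$.

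**Proposition 5 (Ratio for volatility mandates).** *There is a deterministic polynomial-time algorithm for $W^{\rm vol}$ with ratio $C'/\sqrt{1-\alpha}$, where $C'$ is an absolute constant.*

### 5.3. Choosing the mandates

Suppose the MIC multiplies the budget and the CVaR limit of market $k$ by $\lambda_k\ge0$. The mandate becomes $\lambda_k\Lambda_k$, and we write $W(\lambda)$ for the resulting value of (2).

With constant fees, best responses scale with the mandate. The MIC's prior expected return is therefore $\sum_kc_k\lambda_k$, where $c_k\ge0$ is the expected net return under the unscaled mandate. With capital $B>0$, the MIC solves

$$
\max\Big\{\sum_kc_k\lambda_k:\ \lambda\ge0,\ \sum_kz_k\lambda_k\le1,\ W(\lambda)\le B\Big\}. \tag{3}
$$

**Corollary 1.** *A feasible solution of (3) whose value is within a factor $O(\sqrt n/(1-\alpha))$ of the optimum can be found in deterministic polynomial time.*

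The proofs of Propositions 4 and 5 and of Corollary 1 are given in Appendix A.

## 6. Optimality of the bounds

Both ratios are optimal up to absolute constants, unless P = NP.

**Proposition 6 (Hardness for CVaR mandates).** *Fix $n\ge1$ and $\alpha\in[1/2,1)$ such that*

$$
\gamma=\frac{\alpha\sqrt n}{100(1-\alpha)}>1 .
$$

*Given an instance with $n$ assets per market and a number $B>0$, it is NP-hard to distinguish $W\le B$ from $W\ge\gamma B$. This holds with a common limit and with budgets that never bind.*

**Proposition 7 (Hardness for volatility mandates).** *Fix $\alpha$ such that $\gamma=1/(7\sqrt{1-\alpha})>1$. Given an instance and a number $B>0$, it is NP-hard to distinguish $W^{\rm vol}\le B$ from $W^{\rm vol}\ge\gamma B$. This holds with a common limit and one asset per market.*

When $\gamma\le1$, the corresponding ratio in Section 5 is itself bounded by an absolute constant. The upper and lower bounds therefore have the same order for all parameters.

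The idea behind Proposition 6 is the following. Each asset makes a profit, on average, in a stress event of probability $p$. Centering offsets this by a loss of order $p$ outside that event.

On the stress event, the losses encode a constraint satisfaction problem. A choice of tail scenarios defines a nonnegative polynomial on a discrete cube, and each asset evaluates the negative of that polynomial at a point off the cube. If the constraints have no good solution, the polynomial remains almost nonnegative at those points, and the firm loses almost nothing under stress. If they have a good solution, the SAs can jointly reach a loss of order $\sqrt n$.

The same construction explains why we center the losses.

**Corollary 2.** *Suppose assets may have negative expected losses. Then, for every fixed $n\ge1$ and $\alpha\in[1/2,1)$, approximating $W$ within any constant factor is NP-hard.*

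The proofs of Propositions 6 and 7 and of Corollary 2 are given in Appendix A.

## 7. Conclusions

For centered losses on finitely many scenarios and $\alpha\ge1/2$, we have determined how well local limits can be converted efficiently into a firm-wide CVaR guarantee. Unless P = NP:

- under long-only CVaR mandates, the best ratio has order $\sqrt n/(1-\alpha)$;
- under long–short volatility mandates, it has order $1/\sqrt{1-\alpha}$.

Neither ratio depends on the number of markets. Several questions remain open:

- the best constants in the two ratios;
- a matching lower bound for problem (3), in which the MIC scales each market separately;
- the ratios attainable on structured data, such as factor models, and the behavior of the procedure on market data, which we have not tested.

## Appendix A: Proofs

### Quoted results

**(Q1) Grothendieck's inequality and its algorithmic form** (Alon & Naor 2006). There are absolute constants $K_G,c_0>0$ with the following properties. For every real matrix $G$ and all vectors $\mathbf u_i,\mathbf v_j$ of length at most one,

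$$
\sum_{i,j}G_{ij}\langle \mathbf u_i,\mathbf v_j\rangle\le K_G\max_{f_j=\pm1}\|Gf\|_1 .
$$

For rational $G$, a deterministic polynomial-time algorithm finds a sign vector $f$ with $\|Gf\|_1$ at least $c_0$ times the maximum.

**(Q2) Label cover** (Raz 1998, Feige 1998). An instance is a simple bipartite graph $(U,V)$, regular on each side, with maps $\pi_{uv}$ from the labels of $u$ to the labels of $v$. A labeling $\sigma$ satisfies the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The value is the largest fraction of edges that can be satisfied. For every $\delta>0$, there are fixed label sets for which it is NP-hard to distinguish value $1$ from value at most $\delta$.

**(Q3) Unique games with completeness near one half** (Dinur et al. 2018, Khot et al. 2023). Here the bipartite graph has edge weights summing to one, and each $\pi_e$ is a permutation of $\{1,\dots,L\}$. For every $\eta\in(0,4/9)$, there is an $L$ for which it is NP-hard to distinguish value at least $4/9$ from value at most $\eta$. This follows from the 2-to-2 theorem and does not assume the Unique Games Conjecture.

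**(Q4) Invariance principle** (Mossel et al. 2010; O'Donnell 2014, Chapter 11). Fix an integer $d$ and two finitely supported real laws with mean $0$ and variance $1$. Let $\zeta$ and $\xi$ be vectors of independent coordinates with these respective laws. There is a constant $C_1$, independent of the number of coordinates, such that

$$
|\mathbb E\psi(F(\zeta))-\mathbb E\psi(F(\xi))|\le C_1\|\psi'''\|_\infty\sum_i\Big(\sum_{A\ni i}\hat F(A)^2\Big)^{3/2}.
$$

This holds for every $\psi\in C^3(\mathbb R)$ and every multilinear polynomial $F(t)=\sum_{|A|\le d}\hat F(A)t_A$, where $t_A=\prod_{i\in A}t_i$.

### Proof of Proposition 1

The objective in (2) is convex. It therefore attains its maximum at a point where every $x_k$ is an extreme point of its mandate. Each mandate is a polytope or an ellipsoid, so each extreme point is the unique maximizer of some linear function. Take the coefficients of that function as the expected returns. ∎

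### Proof of Proposition 2

For part 1, take $g\equiv p$ in (1) to get nonnegativity, and $\eta=0$ to get the first upper bound. The second follows from the Cauchy–Schwarz inequality, since $\mathbb Eg^2\le p$.

For part 2, let $\mu=\mathbb Eg$ and $g'=g+(1-g)\frac{p-\mu}{1-\mu}$. This function is admissible in (1), and

$$
\mathbb E[g'Y]=\frac{1-p}{1-\mu}\,\mathbb E[gY].
$$

The claim follows if $\mathbb E[gY]\ge0$. Otherwise it follows from part 1.

For part 3, apply part 2 to $g=p\,\mathbf 1_{\{Y>0\}}$, and use $\alpha\ge1/2$ and $\mathbb E|Y|=2\mathbb EY^+$. ∎

### Proof of Proposition 3

Take an instance from (Q2) with $\delta=\varepsilon^2/2$, and let $D$ be the degree on the side $V$. The markets are the vertices $u\in U$, and the assets of $u$ are its labels. A scenario consists of a uniform $v\in V$ and independent Bernoulli($p$) variables $\zeta_\tau$, one for each label $\tau$ of $v$. Asset $j$ of market $u$ loses

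$$
\frac{\zeta_{\pi_{uv}(j)}-p}{(1-p)D}
$$

if $uv$ is an edge, and loses $0$ otherwise. Set $z_u=1$ and $\Theta=1/m$.

A given $u$ is adjacent to $v$ with probability $D/m$. The upper tail of mass $p$ of each asset thus consists of the value $1/D$, with mass $pD/m$, and zeros. Each asset has CVaR exactly $\Theta$, so by convexity every portfolio within the budget is feasible.

If a labeling $\sigma$ satisfies all edges, let each $u$ buy one unit of asset $\sigma(u)$. Then $Y=(\zeta_{\sigma(v)}-p)/(1-p)$, whose CVaR is $1=m\Theta$.

Suppose instead that the value is at most $\delta$. For a feasible $x$, put

$$
c_v(\tau)=\frac1D\sum_{u\sim v}\ \sum_{j:\pi_{uv}(j)=\tau}x_{uj},\qquad\text{so that}\quad\sum_\tau c_v(\tau)\le1 .
$$

Give $u$ the label $j$ with probability $x_{uj}$, and an arbitrary label with the remaining probability. Give $v$ a label maximizing $c_v$. This random labeling shows that $\mathbb E_v\max_\tau c_v(\tau)\le\delta$. Hence

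$$
\mathbb EY(x)^2=\frac p{1-p}\,\mathbb E_v\sum_\tau c_v(\tau)^2\le2p\delta .
$$

Proposition 2 gives $W\le\sqrt{2\delta}=\varepsilon m\Theta$. ∎

### A lemma on sums of Euclidean norms

**Lemma 1.** *Let $\Phi(f)=\sum_k(y_k(f)^\top M_k\,y_k(f))^{1/2}$, with rational positive definite $M_k$. One can compute in polynomial time a rational matrix $G$ such that $\Phi(f)\le\|Gf\|_1\le4\Phi(f)$ for all $f$.*

*Proof.* Take an $LDL^\top$ factorization of $M_k$ and approximate the square roots of its diagonal. This gives a rational matrix $T_k$ with

$$
(y^\top M_ky)^{1/2}\le\|T_ky\|_2\le2(y^\top M_ky)^{1/2}.
$$

Let $s$ be uniform on a polynomial-size family of four-wise independent sign vectors (Alon et al. 1986). For every $t$, we have $\mathbb E(s^\top t)^2=\|t\|_2^2$ and $\mathbb E(s^\top t)^4\le3\|t\|_2^4$. Hölder's inequality gives

$$
\|t\|_2/\sqrt3\le\mathbb E|s^\top t|\le\|t\|_2 .
$$

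Define $G$ by $\|Gf\|_1=2\sum_k\mathbb E_s|s^\top T_ky_k(f)|$. ∎

### Proof of Proposition 4

By Lemma 1 and (Q1), Step 1 can return $f$ with $\Phi(f)\ge c_0\Phi^*/4$, where $\Phi^*$ is the maximum of $\Phi$ over sign vectors.

*Invariant.* Every $w\in\Lambda_k-\Lambda_k$ has $\|w\|_2\le2z_k$, so $w^\top H_kw\le1$ initially. Step 3 preserves this inequality because $|y^\top w|\le h_k(y)$.

*Termination.* Let

$$
\varepsilon_k=\min\Big\{z_k,\ \Theta_k\big/\big(1+\max_{\omega\in\mathcal S}\|\ell_k(\omega)\|_\infty\big)\Big\}.
$$

The set $\Lambda_k$ contains $0$ and $\varepsilon_k$ times each unit vector. Thus $h_k(y)>0$ for $y\ne0$, and the diagonal entries of $H_k$ are at most $\varepsilon_k^{-2}$. Hadamard's inequality gives $\det H_k\le\varepsilon_k^{-2n_k}$.

With $t=1/(2n)$, Step 3 multiplies $\det H_k$ by

$$
(1-t)^{n_k-1}\Big(1-t+t\,\frac{\|y\|_k^2}{h_k(y)^2}\Big)\ge\frac12(3-t)\ge\frac54 .
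$$

Market $k$ is therefore updated $O(n\log(2z_k/\varepsilon_k))$ times. Each $y$ comes from a sign vector, so the encoding length of the added matrix is bounded by a fixed polynomial in the input length. The total running time is polynomial.

*Ratio.* Since $0\in\Lambda_k$, every feasible $x$ satisfies

$$
\mathbb E|Y(x)|=\max_{f=\pm1}\sum_ky_k(f)^\top x_k\le\max_{f=\pm1}\sum_kh_k(y_k(f))\le\Phi^* .
$$

Proposition 2 gives $W\le\Phi^*/(2p)$. At termination,

$$
\mathbb E|Y(x^+)|+\mathbb E|Y(x^-)|\ge\sum_kh_k(y_k(f))\ge\frac{\Phi(f)}{2\sqrt n}\ge\frac{c_0\Phi^*}{8\sqrt n}.
$$

By part 3 of Proposition 2, the returned profile has CVaR at least $c_0\Phi^*/(64\sqrt n)\ge c_0pW/(32\sqrt n)$. ∎

### Proof of Proposition 5

Apply Lemma 1 with $M_k=\Theta_k^2\Sigma_k^{-1}$. Then $\Phi(f)=\max_x\mathbb E[fY(x)]$, where $x$ ranges over the volatility mandates. Consider the semidefinite program

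$$
R=\max\Big\{\sum_{i,\omega}G_{i\omega}\langle\mathbf u_i,\mathbf v_\omega\rangle:\ \|\mathbf u_i\|\le1,\ \|\mathbf v_\omega\|\le1,\ \mathbb E_\omega\|\mathbf v_\omega\|^2\le p\Big\}.
$$

Every $g$ admissible in (1) gives a one-dimensional feasible solution. Hence $R\ge pW^{\rm vol}$.

Compute a feasible solution of value at least $R/2$. Choose rational numbers $d_\omega$ with

$$
\|\mathbf v_\omega\|\le d_\omega\le\min\{1,\|\mathbf v_\omega\|+p\}.
$$

Then $\mathbb Ed\le2\sqrt p$. Apply both parts of (Q1) to $G\operatorname{diag}(d)$. This yields $f$ with $|f|=d$ and $\Phi(f)\ge c_0R/(8K_G)$. By linear maximization over each ellipsoid, compute a rational feasible $x$ such that $Y=Y(x)$ satisfies $\mathbb E[fY]\ge\Phi(f)/2$.

Part 2 of Proposition 2, applied to $g=\frac12\sqrt p\,d\,\mathbf 1_{\{Y>0\}}$, gives $\mathbb E[dY^+]\le4\sqrt p\operatorname{CVaR}(Y)$. The same holds for $-Y$. Therefore

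$$
\frac{c_0\,pW^{\rm vol}}{16K_G}\le\mathbb E[d\,|Y|]\le4\sqrt p\,\big(\operatorname{CVaR}(Y)+\operatorname{CVaR}(-Y)\big).
$$

Both $x$ and $-x$ are feasible. The better of the two has CVaR at least $c_0\sqrt p\,W^{\rm vol}/(128K_G)$. ∎

### Proof of Corollary 1

Let $\rho=\lceil C\sqrt n/p\rceil$. The constraint $W(\lambda)\le B$ is equivalent to the inequalities

$$
\sum_k\lambda_k\,\mathbb E[g\,\ell_k^\top x_k]\le pB .
$$

Here $g$ ranges over the vertices of the admissible set in (1), and $x_k$ over the basic solutions of the linear system describing $\Lambda_k$. These inequalities have polynomial encoding length.

At a query point $\lambda$, run the procedure of Section 5.1 on the markets with $\lambda_k>0$, using scaled basic solutions in Step 4. If the returned CVaR exceeds $B$, we obtain a violated inequality from this family. Otherwise we accept $\lambda$, which then satisfies $W(\lambda)\le\rho B$.

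For a target $T$, the ellipsoid method (Grötschel et al. 1988) thus has two possible outcomes. It either accepts a point that satisfies the linear constraints and has value at least $T$, or proves that the optimum of (3) is below $T$.

The optimum lies between $\max_kc_k\min\{1/z_k,B/\Theta_k\}$ and $\max_kc_k/z_k$. Doubling $T$ from the lower bound gives, in polynomially many rounds, an accepted $\lambda$ with at least half the optimal value. The point $\lambda/\rho$ is feasible. ∎

### The test used in Propositions 6 and 7

Fix $\beta=9/10$ and a rational $a\in(0,1)$. Put $b=a/(1+a^2)$ and $q=ab$. Let $\zeta\in\mathbb R^L$ have independent coordinates, equal to $1/a$ with probability $q$ and to $-a$ otherwise. They have mean $0$ and variance $1$, and

$$
\mathbf 1_{\{\zeta_i=1/a\}}=q+b\zeta_i .
$$

Let $\xi\in\mathbb R^L$ have independent coordinates with a second fixed, finitely supported law of mean $0$ and variance $1$.

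Take a unique game with edge weights $w_e$. Let $w_u,w_v>0$ be the total weights at $u$ and $v$, and draw random vertices according to these weights. Let $\Omega$ be the probability space of independent pairs $(u,\zeta)$. For each $v$ and each value of $\xi$, define

$$
K_{v,\xi}(u,\zeta)=\sum_{e\text{ joining }u,v}\frac{w_e}{w_uw_v}\prod_{i=1}^L\big(1+\beta\,\zeta_i\,\xi_{\pi_e(i)}\big).
$$

For $f:\Omega\to\mathbb R$, write $f(u,\zeta)=\sum_A\hat f_u(A)\zeta_A$ and set

$$
\hat f_v(A)=\sum_{e=(u,v)}\frac{w_e}{w_v}\hat f_u(\pi_e^{-1}A),
$$

where the sum runs over the edges at $v$. Orthonormality of the monomials gives

$$
\mathbb E_\Omega[fK_{v,\xi}]=P_v(\xi),\qquad P_v(t):=\sum_A\beta^{|A|}\hat f_v(A)\,t_A . \tag{4}
$$

In particular, $\mathbb E_\Omega K_{v,\xi}=1$ and $\mathbb E_{v,\xi}P_v(\xi)=\mathbb E_\Omega f$.

For a labeling $\sigma$, let $f_\sigma(u,\zeta)=\mathbf 1_{\{\zeta_{\sigma(u)}=1/a\}}$. Then $\mathbb E_\Omega f_\sigma=q$, and (4) becomes

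$$
\mathbb E_\Omega[f_\sigma K_{v,\xi}]=q+\beta b\sum_{e=(u,v)}\frac{w_e}{w_v}\,\xi_{\pi_e(\sigma(u))} . \tag{5}
$$

**Lemma 2.** *For every $\delta\in(0,1)$ there is $\eta>0$, depending only on $\delta$ and the two coordinate laws, with the following property. If the game has value at most $\eta$, then every $f:\Omega\to[0,1]$ satisfies*

$$
\mathbb E_{v,\xi}\big(-\mathbb E_\Omega[fK_{v,\xi}]\big)^+\le\delta .
$$

*Proof.* The function with coefficients $\hat f_v$ is an average of $[0,1]$-valued functions of $\zeta$, so $\sum_A\hat f_v(A)^2\le1$. Moreover, $P_v(\zeta)$ is the conditional mean of this function after each coordinate is resampled with probability $1-\beta$. Hence $P_v(\zeta)\ge0$.

Choose $d$ with $\beta^d\le\delta/8$, and let $F_v$ be the part of $P_v$ of degree at most $d$. Under either law, $P_v-F_v$ has $L_2$ norm at most $\delta/8$. Put

$$
\psi(t)=\tfrac12\big(\sqrt{t^2+\delta^2/4}-t\big).
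$$

This function is 1-Lipschitz, has a bounded third derivative, and satisfies $(-t)^+\le\psi(t)\le(-t)^++\delta/4$.

Choose $\tau\in(0,1)$ with $C_1\|\psi'''\|_\infty\,d\sqrt\tau\le\delta/4$. Define

$$
I_i(v)=\sum_{A\ni i,\ |A|\le d}\hat f_v(A)^2,
$$

and define $I_i(u)$ likewise. For each vertex, these numbers are at most $1$ and sum to at most $d$. Call $v$ *bad* if $I_i(v)>\tau$ for some $i$.

If $v$ is not bad, (Q4) gives

$$
\mathbb E(-P_v(\xi))^+\le\mathbb E\psi(F_v(\xi))+\tfrac\delta8
\le\mathbb E\psi(F_v(\zeta))+\tfrac{3\delta}8
\le\mathbb E\psi(P_v(\zeta))+\tfrac\delta2\le\tfrac{3\delta}4 .
$$

For every $v$, orthonormality gives $\mathbb E|P_v(\xi)|\le1$. It remains to show that the bad vertices have total weight at most $\delta/4$.

Give each bad $v$ a label $i$ with $I_i(v)>\tau$. By convexity,

$$
I_i(v)\le\sum_{e=(u,v)}\frac{w_e}{w_v}\,I_{\pi_e^{-1}(i)}(u).
$$

Thus the edges at $v$ with $I_{\pi_e^{-1}(i)}(u)\ge\tau/2$ have relative weight at least $\tau/2$.

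Give each $u$ a uniform label from $\{j:I_j(u)\ge\tau/2\}$, or an arbitrary label if this set is empty. The set has at most $2d/\tau$ elements. The expected satisfied weight is therefore at least $\tau^2/(4d)$ times the weight of the bad vertices. The choice $\eta=\delta\tau^2/(16d)$ completes the proof. ∎

### Realizing simple sets by risk limits

A *unit instance* has $m_0$ markets with loss vectors $X_k$, whose entries are bounded in absolute value by $D\ge1$. Its feasible sets are either all simplices $\{x_k\ge0:\mathbf 1^\top x_k\le1\}$ or all intervals $[-1,1]$. Let $W_0$ be its largest firm-wide CVaR.

**Lemma 3.** *Given a unit instance and $\delta>0$, one can construct an instance with a common limit, the same number of assets per market, and largest firm-wide CVaR in*

$$
[\,W_0/1.02,\ W_0/0.98+\delta\,].
$$

*Simplices become CVaR mandates whose budgets never bind, and intervals become volatility mandates. The construction preserves the signs of expected losses and takes time polynomial in the input length, $D$, $1/p$ and $1/\delta$.*

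*Proof.* Put $N=\lceil10^4D^2m_0/(p\delta^2)\rceil$ and $\kappa=50D/N$, and make $N$ copies of each market. Enlarge the scenario space by an independent uniform point of a Boolean cube with more than $Nm_0$ and at most $2Nm_0$ points. Assign distinct nonconstant characters $\chi_{k,i}$ to the copies. These are centered, pairwise orthogonal, and take the values $\pm1$.

Asset $j$ in copy $i$ of market $k$ loses $X_{kj}/N+\kappa\chi_{k,i}$. Set every limit to $\kappa$ and, in the simplex case, every budget to $2$.

Consider a long-only portfolio, or a single position, of total size $t$. Its loss differs from $\kappa t\chi_{k,i}$ by at most $0.02\,\kappa|t|$ in every scenario. Since $p\le1/2$, both the CVaR and the standard deviation of $\kappa t\chi_{k,i}$ equal $\kappa|t|$. Each mandate therefore contains the unit set scaled by $1/1.02$, and is contained in the unit set scaled by $1/0.98$. In particular, the budgets never bind.

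The loss of the firm is

$$
\sum_kX_k^\top\bar x_k+Z,\qquad Z=\kappa\sum_{k,i}t_{k,i}\chi_{k,i},
$$

where $\bar x_k$ is the average portfolio of the copies of market $k$. Since $\mathbb EZ^2\le4\kappa^2Nm_0\le p\delta^2$, Proposition 2 gives $\operatorname{CVaR}(Z)\le\delta$. Subadditivity yields the upper bound.

For the lower bound, give all copies the optimal unit portfolios divided by $1.02$. In (1), use a function $g$ that depends only on the original scenario, so that $\mathbb E[gZ]=0$. ∎

### Proof of Proposition 6

*Construction.* Let $r=\lfloor\sqrt n\rfloor$ and $\nu=r^2$, so that $r\ge\sqrt{n/3}$. We use $\nu$ assets per market and add duplicates to reach $n$. Take $a=1/5$, so that $b=5/26$.

For $y\in\{0,1,\dots,\nu\}^L$ and $j\in\{1,\dots,\nu\}$, define

$$
\xi_i^{y,j}=\begin{cases}-r&\text{if }y_i=j,\\ 1/r&\text{otherwise.}\end{cases}
$$

For fixed $j$ and uniform $y$, these coordinates are independent, with mean $0$ and variance $1$. Their law does not depend on $j$. Take $\eta$ from Lemma 2 with $\delta=p/(100\nu)$, and take a unique game from (Q3).

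The scenario is drawn from $\Omega$ with probability $p$, and we call this the stress event. Otherwise a single calm scenario occurs. The markets are the pairs $(v,y)$, with weights $\mu_{v,y}=w_v(\nu+1)^{-L}$ summing to one. Asset $j$ of market $(v,y)$ loses

$$
-\mu_{v,y}K_{v,\xi^{y,j}}\ \text{ under stress},\qquad
\mu_{v,y}\,p/\alpha\ \text{ in the calm scenario}.
$$

These losses are centered, because $\mathbb E_\Omega K_{v,\xi}=1$. They are bounded in absolute value by the constant $(1+5r)^L$. With simplices as feasible sets, this is a unit instance of polynomial size.

*Games of value at most $\eta$.* Let $Y$ be the loss of a feasible profile. In the calm scenario, $Y\le p/\alpha$. Using the threshold $p/\alpha$ in (1) gives

$$
\operatorname{CVaR}(Y)\le p/\alpha+\mathbb E_\Omega Y^+ .
$$

Let $f=\mathbf 1_{\{Y>0\}}$ on $\Omega$. All positions lie in $[0,1]$, so Lemma 2 gives

$$
\mathbb E_\Omega Y^+=\mathbb E_\Omega[fY]\le\sum_{j=1}^\nu\mathbb E_{v,y}\big(-\mathbb E_\Omega[fK_{v,\xi^{y,j}}]\big)^+\le\nu\delta .
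$$

Thus $W_0\le1.01\,p/\alpha$.

*Games of value at least $4/9$.* Let $\sigma$ satisfy edges of total weight $s\ge4/9$. Market $(v,y)$ buys one unit of asset $j=y_{\sigma(v)}$ if $j\ne0$, and buys nothing otherwise.

Conditionally on $y_{\sigma(v)}=j\ne0$, coordinate $\sigma(v)$ of $\xi^{y,j}$ equals $-r$, and every other coordinate has mean zero. Only satisfied edges therefore contribute to the mean of the sum in (5). We obtain

$$
\mathbb E_\Omega[f_\sigma Y]=\frac\nu{\nu+1}\,b\,(\beta sr-a)\ge\frac12\cdot\frac5{26}\cdot\frac r5\ge\frac{\sqrt n}{91}.
$$

In (1), take $g=f_\sigma$ under stress and $g=p(1-q)/\alpha\le1$ in the calm scenario. This function has mean $p$. The calm loss is nonnegative, so $W_0\ge\sqrt n/91$.

*Conclusion.* Apply Lemma 3 with additive error $p/100$, and put $B=1.05\,p/\alpha$. In the first case, $W\le B$. In the second, $W\ge\sqrt n/93\ge\gamma B$. ∎

### Proof of Proposition 7

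The assumption $\gamma>1$ means that $p<1/49$. Choose a rational $a\in[0.9\sqrt p,\sqrt p]$. Then $q\le p$ and $b\ge0.88\sqrt p$. Let $\xi$ have uniform $\pm1$ coordinates. Take $\eta$ from Lemma 2 with $\delta=p/20$, and take a unique game from (Q3).

The scenario space is $\Omega$. Market $(v,\xi)$ has a single asset, with centered loss $w_v2^{-L}(K_{v,\xi}-1)$ and a position in $[-1,1]$. The losses are bounded by a constant, and the instance has polynomial size.

Suppose the value is at most $\eta$. Let $g$ be admissible in (1), and let $P_v$ be its polynomial from (4). Since $|t-p|\le t+2(-t)^++p$ for all real $t$, every feasible loss satisfies

$$
\mathbb E[gY]\le\mathbb E_{v,\xi}|P_v(\xi)-p|\le2p+2\delta .
$$

Hence $W_0\le2.1$.

Suppose instead that $\sigma$ satisfies weight $s\ge4/9$. Give market $(v,\xi)$ the position $\xi_{\sigma(v)}$. By (5),

$$
\mathbb E[f_\sigma Y]=\beta bs\ge0.352\sqrt p .
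$$

Part 2 of Proposition 2, with $\alpha>48/49$, gives $W_0\ge0.34/\sqrt p$.

Apply Lemma 3 with additive error $0.05$, and put $B=2.2$. In the first case, $W^{\rm vol}\le B$. In the second, $W^{\rm vol}\ge1/(3\sqrt p)\ge\gamma B$. ∎

### Proof of Corollary 2

In the construction for Proposition 6, set every loss in the calm scenario to zero. All expected losses become negative.

For games of value at least $4/9$, the argument is unchanged and gives $W\ge\sqrt n/93$.

For games of value at most $\eta$, the threshold $0$ in (1) gives $W_0\le\nu\delta$. Both $\delta$ and the additive error in Lemma 3 may be arbitrarily small constants. The gap between the two cases therefore exceeds any prescribed constant. ∎
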